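# Byzantine-Resilient Distributed Computation with Uniform Replication: The Sub-matrix Bound Is Exact Unless $k^*=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central node must recover the results of many sub-tasks from workers of whom at most $s$ are Byzantine. Each sub-task is allotted to exactly $s+u$ workers, where $1\le u\le s$, and communication is unrestricted. Let $k^*$ be the largest $k$ for which the allocation matrix has a $k\times uk$ sub-matrix of ones. Rajesh, Karamchandani and Prabhakaran showed that $\min\{k^*,\lfloor s/u\rfloor\}$ local computations are necessary, and that they suffice for cyclic allocations in which the number of workers divides the number of sub-tasks. We prove that this number suffices for every allocation with $k^*\ne2$, balanced or not. When $k^*=2$, three local computations suffice, and some balanced allocations need all three. We also give a polynomial-time protocol that is always within one local computation of the optimum.

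## I. Introduction

Large computations are routinely split among machines that their owner cannot fully trust. Replication protects the results: if at most $s$ workers lie, a majority vote over $2s+1$ copies of each sub-task is correct. Fewer copies are enough if the central node settles some disputes by computing sub-tasks itself. Such *local computations* are expensive, so we ask how many a given allocation requires.

We use the model of Rajesh, Karamchandani and Prabhakaran [1], in which every result must be recovered and the replication factor is $\rho=s+u$. They prove the lower bound $\min\{k^*,\lfloor s/u\rfloor\}$. Their main theorem attains it for cyclic allocations of $p=\lambda n$ sub-tasks to $n$ workers. The abstract of [1] also announces optimality for general balanced allocations, but the theorem and its proof rely on the cyclic structure.

We treat all allocations in which each sub-task has exactly $\rho$ workers.

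- The lower bound is exact whenever $k^*\ne2$ (Theorem 1).
- For every $u$, it fails for a balanced allocation with $k^*=2$ and $s=6u$ (Proposition 2).
- A polynomial-time protocol exceeds the lower bound by at most one, and attains it if $s<2uk^*$ (Theorem 2).

As consequences, we obtain the exact cost of cyclic allocations for all $p\ge n>\rho$. We also find that for $p=n=2\rho$ and $u=1$, the best allocation needs $\Theta(\log n)$ local computations, against about $n/4$ for the cyclic one.

Local computations were first studied for gradient coding, where only the sum of the results is wanted. Hofmeister et al. [2] introduced the symmetrization attack and obtained the optimum $\lfloor s/u\rfloor$ for fractional repetition. For general allocations, Jain et al. [3] achieved $s+1-u$, which Wüllner et al. [4] recently improved to $\lfloor s/u\rfloor$. These schemes use little communication, but their guarantees do not improve when $k^*$ is small. Our protocol borrows an idea from exact learning, used by Moshkov and Hegedüs (see [5]): test a small set of coordinates that would certify the majority vote. The frames in Appendix B are star sets in the sense of Hanneke and Yang [6]. The generic bounds in [5] lose a factor logarithmic in the number of candidates, so an exact answer needs a different analysis.

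Section II fixes the model, and Section III gives the lower bounds. Section IV presents the protocol, the main theorem and its consequences. The longer arguments are in the appendix.

## II. Problem Setting

There are $p$ sub-tasks, whose results $T_1,\dots,T_p$ are arbitrary elements of an alphabet containing $0$ and $1$. The allocation matrix $\mathbf A\in\{0,1\}^{p\times n}$ gives sub-task $i$ to a set $N_i$ of workers. Throughout,
$$|N_i|=\rho=s+u,\qquad 1\le u\le s.$$
An allocation is *balanced* if all workers hold equally many sub-tasks. We do not assume this.

At most $s$ workers are malicious. The central node may communicate freely with the workers, and a local computation reveals one chosen $T_i$. We write $c$ for the number of local computations. The optimum $c^*(\mathbf A)$ is the least worst-case value of $c$ over deterministic protocols that always recover all the results.

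For a nonempty set $S$ of sub-tasks, let $N(S)=\bigcap_{i\in S}N_i$. Call $S$ *dense* if $|N(S)|\ge u|S|$. Then $k^*$ is the largest size of a dense set. Nonempty subsets of dense sets are dense.

Fix a table of responses, one for each worker and each of its sub-tasks. Let $L_i(a)$ be the set of workers in $N_i$ whose response to $i$ is not $a$. For a vector $x$ of possible results, put
$$L_S(x)=\bigcup_{i\in S}L_i(x_i),\qquad L(x)=L_{[p]}(x).$$
Call $x$ a *scenario* if $|L(x)|\le s$, and let $\Omega$ be the set of scenarios. For $\mathcal C\subseteq\Omega$, let $d(\mathcal C)$ be the least worst-case number of adaptive local computations that identify an unknown member of $\mathcal C$, with $d(\emptyset)=0$.

The optimum $c^*(\mathbf A)$ is the maximum of $d(\Omega)$ over all tables. Indeed, the central node can download the table. Conversely, if all workers behave as though their table entries were correct, their messages are the same in every scenario.

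We repeatedly use the following identity, valid for every set $B$ of workers:
$$|N_i\setminus B|=u+|B\setminus N_i|+s-|B|.\tag{1}$$

## III. Local Computation Lower Bounds

The first bound is from [1] and rests on the attack of [2]. We include the proof to show that balance is not needed.

**Proposition 1 ([1]).** *Every allocation satisfies $c^*(\mathbf A)\ge\min\{k^*,\lfloor s/u\rfloor\}$.*

*Proof.* Take a dense set $S$ of this size and disjoint sets $U_i\subseteq N(S)$, $i\in S$, of $u$ workers each. Let $U_i$ report $1$ on sub-task $i$, and let all other responses be $0$. The zero vector is a scenario because $u|S|\le s$. For $i\in S$, the $i$th unit vector is also a scenario, since its set of liars is $N_i\setminus U_i$. If $T=0$, every sub-task in $S$ must therefore be computed. ∎

A different attack, described in Appendix A, can force more.

**Proposition 2.** *For every $u\ge1$ and $s=6u$, there is a balanced allocation with $k^*=2$ and $c^*(\mathbf A)\ge3$.*

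## IV. Full Communication

### A. Protocol and Main Results

Let $z_i$ be a most frequent response to sub-task $i$. Let $P_i$ be the workers reporting $z_i$, and let $G_i=N_i\setminus P_i$. Thus $L_i(z_i)=G_i$, while $L_i(a)\supseteq P_i$ for $a\ne z_i$.

Given a set $E$ of workers, a value $a$ is *admissible* for $i$ if $|E\cup L_i(a)|\le s$. Sub-task $i$ is *open* at $E$ if it has at least two admissible values. For nonempty $S$, define the *surplus*
$$\Gamma(S,E)=|E\cap N(S)|+|E|-s-u|S|.$$

A set $I$ of sub-tasks is *generating* if the other sub-tasks can be listed so that each listed $j$ satisfies
$$\Big|P_j\cup\bigcup_{i\in I\text{ or }i\text{ listed before }j}G_i\Big|>s.$$
This can be tested greedily. The set $[p]$ is generating, as is every superset of a generating set. Hence successive deletions find an inclusion-minimal generating set in polynomial time.

For $i\in S$, put
$$B(S,i)=P_i\cup\bigcup_{j\in S\setminus\{i\}}G_j.$$
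Call $i$ *safe in $S$* if $s-|B(S,i)|<u$ or $\Gamma(S,B(S,i))\ge0$.

**Protocol 1.** *Ordered Verification*

1. Collect all responses and find an inclusion-minimal generating set $I$.
2. Order $I$ from back to front. While the set $S$ of unplaced members has size at least three, put a sub-task that is safe in $S$ at position $|S|$. Place the remaining members first, in nonincreasing order of $|G_i|$.
3. Append the other sub-tasks in an order witnessing that $I$ is generating.
4. Start with $E=\emptyset$ and visit the sub-tasks in order. If $i$ is open at $E$, compute $T_i$ locally. Otherwise, accept its unique admissible value as $T_i$. In both cases, add $L_i(T_i)$ to $E$.

Lemma 2 below shows that step 2 is always possible. By induction, $E$ contains only malicious workers. The true value is therefore always admissible, and the protocol is correct.

**Theorem 1.** *Let every sub-task be allotted to exactly $s+u$ workers, where $1\le u\le s$. If $k^*\ne2$ or $s<4u$, then*
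$$c^*(\mathbf A)=\min\left\{k^*,\left\lfloor\frac su\right\rfloor\right\}.$$
*Otherwise $c^*(\mathbf A)\in\{2,3\}$, and the value $3$ occurs for a balanced allocation whenever $s=6u$.*

**Theorem 2.** *Under the same replication assumption, Protocol 1 runs in polynomial time and uses $c\le\min\{k^*+1,\lfloor s/u\rfloor\}$ local computations. If $s<2uk^*$, it uses $c\le\min\{k^*,\lfloor s/u\rfloor\}$.*

The strategy behind Theorem 1 may search through $\Omega$, and we do not claim that it runs in polynomial time.

### B. Surplus and Safe Orders

The surplus is nondecreasing in $E$. For $i\ne j$, inclusion–exclusion inside $E$ gives
$$\Gamma(\{i,j\},E)\ge|E\cap N_i|+|E\cap N_j|-s-2u.\tag{2}$$
A value $a\ne z_i$ is reported by at most $\rho/2$ workers, so
$$\Gamma(\{i\},L_i(a))=2|L_i(a)|-\rho\ge0.\tag{3}$$

**Lemma 1.** *Suppose the results on $S$ are known and $E$ consists of malicious workers. Suppose every further local computation concerns a new sub-task $j\notin S$ that is open at the current $E$, after which $L_j(T_j)$ is added to $E$. Other malicious workers may be added at any time. In terms of the initial $E$, the number of further local computations is*

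- *at most $(s-|E|)/u$;*
- *at most $k^*-|S|$, if $S\neq\emptyset$ and $\Gamma(S,E)\ge0$.*

*The same bounds hold for $d(\mathcal C)$ if $\mathcal C\neq\emptyset$, its members agree on $S$, and $E\subseteq L(x)$ for all $x\in\mathcal C$.*

*Proof.* For $j\notin S$ and any value $a$, let $B=E\cup(N_j\setminus L_j(a))$. By (1),
$$|L_j(a)\setminus E|=u+|E\setminus N_j|+s-|B|.$$
Intersecting $E\cap N(S)$ with $N_j$ removes at most $|E\setminus N_j|$ workers. Hence, for nonempty $S$,
$$\Gamma(S\cup\{j\},E\cup L_j(a))\ge\Gamma(S,E)+s-|B|.\tag{4}$$

If $j$ is open, some $a'\ne a$ is admissible. Since $B\subseteq E\cup L_j(a')$, we have $|B|\le s$. Each local computation thus adds at least $u$ workers to $E$, which gives the first bound.

By (4), a nonnegative surplus stays nonnegative when each computed sub-task is added to $S$. As $|E|\le s$, the final $S$ is then dense. This gives the second bound.

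To identify a member of $\mathcal C$, repeatedly compute a sub-task on which the remaining scenarios differ. Such a sub-task is open. ∎

**Lemma 2.** *A minimal generating set $I$ has $|I|\le k^*$. Every $S\subseteq I$ with $|S|\ge3$ has a safe member.*

*Proof.* For $i\in I$ we have $|B(I,i)|\le s$. Otherwise $I\setminus\{i\}$ would be generating, with $i$ listed first.

Let $S\subseteq I$ have size $k\ge1$. For $i\in S$, put $b_i=s-|B(S,i)|\ge0$, and let $b=\sum_{i\in S}b_i$. Define
$$U=\bigcup_{i\in S}G_i,\qquad X=U\cap N(S),\qquad Q_i=N_i\setminus B(S,i).$$
The set $Q_i$ consists of the workers in $G_i$ and in no other $G_j$ with $j\in S$. So the $Q_i$ are disjoint subsets of $U$. By (1), $|Q_i|=u+|U\setminus N_i|+b_i$. Therefore
$$|X|\ge|U|-\sum_{i\in S}|U\setminus N_i|\ge ku+b.$$
In particular, $S$ is dense, which proves the first claim.

Now let $k\ge3$. If some $b_i<u$, then $i$ is safe. Otherwise $b\ge ku$. Since $X\setminus Q_i\subseteq B(S,i)\cap N(S)$,
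$$\sum_{i\in S}\Gamma(S,B(S,i))\ge(k-1)|X|-b-k^2u\ge(k-2)b-ku\ge0.$$
Some summand is nonnegative, and its index is safe. ∎

Number the sub-tasks in the order used by the protocol.

**Lemma 3.** *Protocol 1 uses at most $k^*$ local computations unless $|I|\ge2$, $T_1=z_1$ and $T_2\ne z_2$. If $|I|\ge 2$ and the first two positions are exchanged, the same holds with the roles of $1$ and $2$ exchanged.*

*Proof.* Suppose $T$ agrees with $z$ on $I$. By induction along the generating list, each later sub-task $j$ has $|E\cup P_j|>s$ when visited, so only $z_j$ is admissible. Thus $c\le|I|\le k^*$.

Otherwise, let $t\le|I|$ be the first position with $T_t\ne z_t$. If $t=1$, apply (3) and Lemma 1. If $t\ge3$, then $t$ is safe in $S=[t]$, and $E\supseteq B(S,t)$ after this position. By Lemma 1, either no further computation occurs or at most $k^*-t$ do. In both cases $c\le k^*$.

This argument does not use the relative order of the first two sub-tasks. ∎

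The order $(1,2)$ can thus fail only when the first two results are $(z_1,y_2)$ with $y_2\neq z_2$. The order $(2,1)$ can fail only at $(y_1,z_2)$ with $y_1\neq z_1$. The next lemma, proved in Appendix B, says that another strategy succeeds if both cases are hard.

**Lemma 4.** *Let $k^*\ge3$. Suppose that, for some $y_1\ne z_1$ and $y_2\ne z_2$, the sets*
$$\mathcal V=\{x\in\Omega:(x_1,x_2)=(z_1,y_2)\},\qquad \mathcal W=\{x\in\Omega:(x_1,x_2)=(y_1,z_2)\}$$
*satisfy $d(\mathcal V),d(\mathcal W)\ge k^*-1$. Then $d(\Omega)\le k^*$.*

### C. Proofs of the Theorems

*Proof of Theorem 2.* All steps take polynomial time, and Lemma 1 gives $c\le\lfloor s/u\rfloor$. It remains to treat the exceptional case of Lemma 3. There, after two positions, $E=G_1\cup L_2(T_2)$. By (3) and Lemma 1 with $S=\{2\}$, at most $k^*-1$ further computations occur. Hence $c\le k^*+1$.

Suppose equality holds, and let $b=s-|E|$. Then sub-task 2 was open, so $|E|\ge|G_1|+u$. Also $b\ge(k^*-1)u$ by Lemma 1. Since $|G_1|\ge|G_2|$ and $P_2\subseteq E$,
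$$|G_1|\ge\rho-|P_2|\ge\rho-|E|=b+u.$$
It follows that $s=|E|+b\ge2b+2u\ge2uk^*$. ∎

*Proof of Theorem 1.* Proposition 1 gives the lower bound, and Lemma 1 gives $d(\Omega)\le\lfloor s/u\rfloor$. If $k^*=1$, then $|I|\le1$ and Lemma 3 applies. For $k^*=2$, use Theorem 2 and Proposition 2.

Let $k^*\ge3$, and suppose some table has $d(\Omega)>k^*$. By Lemma 3, $|I|\ge2$. Run Protocol 1, but switch to an optimal strategy if the first two results are $(z_1,y_2)$ with $y_2\ne z_2$. All other executions cost at most $k^*$. So for some $y_2$, the continuation must cost at least $k^*-1$, that is, $d(\mathcal V)\ge k^*-1$.

Exchanging the first two positions gives $y_1\neq z_1$ with $d(\mathcal W)\ge k^*-1$. Lemma 4 now gives a contradiction. ∎

### D. Computation Performance

The cyclic allocation has $N_i=\{i,\dots,i+\rho-1\}$ modulo $n$. The case $m=0$ of the following corollary recovers the bound in the main theorem of [1], which gives only estimates for the other values of $p$.

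**Corollary 1.** *Let $\rho<n$ and $p=\lambda n+m$, with integers $\lambda\ge1$ and $0\le m<n$. For the cyclic allocation, Protocol 1 is optimal and*
$$c^*(\mathbf A)=\min\left\{\left\lfloor\frac{\lambda(\rho+1)+m}{\lambda u+1}\right\rfloor,\ \left\lfloor\frac{(\lambda+1)(\rho+1)}{(\lambda+1)u+1}\right\rfloor,\ \left\lfloor\frac su\right\rfloor\right\}.$$

This is always at least $\lfloor s/(u+1)\rfloor$. Other allocations can do much better at the same replication and load.

**Corollary 2.** *Let $n=q\rho$ and $p=\lambda n$, with integers $q\ge2$ and $\lambda\ge1$. Some balanced allocation satisfies*
$$c^*(\mathbf A)\le\max\left\{3,\ \log_q\frac nu+\frac1u\log_qp\right\}.$$
*For fixed $q$ and $n/u\to\infty$, every allocation satisfies $c^*(\mathbf A)\ge(1-o(1))\log_q(n/u)$.*

Both corollaries are proved in Appendix C. Our protocols download $p\rho$ symbols, as does the full communication protocol of [1].

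## Appendix

### A. Proof of Proposition 2

First let $u=1$ and $s=6$. Allot four sub-tasks to twelve workers as follows.

| Group | $\alpha_1$ | $\alpha_2$ | $\alpha_3$ | $\alpha_4$ | $\beta_1$ | $\beta_2$ | $\beta_3$ | $\beta_4$ |
|---|---|---|---|---|---|---|---|---|
| Workers | 1 | 2 | 2 | 1 | 1 | 2 | 2 | 1 |
| Sub-tasks | 1 | 1,2 | 1,2,3 | 1,3,4 | 1,2,4 | 2,3,4 | 3,4 | 4 |

Each sub-task has seven workers. Any three sub-tasks share at most two workers, and sub-tasks 1 and 2 share five. Thus $k^*=2$.

Let the $\alpha$ groups always report $1$ and the $\beta$ groups always report $0$. For $0\le t\le4$, the liars under the vector $1^t0^{4-t}$ are the groups $\alpha_i$ with $i>t$ and $\beta_i$ with $i\le t$. They contain six workers in total. We obtain five binary scenarios, which two local computations cannot distinguish.

To balance the allocation, take seven disjoint copies. For each original worker holding $\ell<3$ sub-tasks, add $3-\ell$ new sub-tasks, each allotted to the seven copies of that worker. Every worker now holds three sub-tasks. A new and an old sub-task share at most one worker, and three new sub-tasks share none. So $k^*$ is still $2$. Use the attack on one copy, with all other responses and results equal to $0$.

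For general $u$, replace each worker by $u$ identical workers. ∎

### B. Proof of Lemma 4

We need a way to deduce density from the existence of scenarios. Give the sub-tasks of a set $S$ positive integer weights. A family of $q\ge2$ scenarios is *separated* if the sub-tasks of $S$ on which it is not constant have total weight at least $q$. Weights are $1$ unless stated otherwise.

**Lemma 5.** *Let $S$ have total weight $m$, and let $\mathcal F$ consist of $m$ scenarios.*

*(a) If every subfamily of size at least two is separated, then $S$ is dense.*

*(b) Suppose the only exception is a pair $\{x,x'\}$ that differs on exactly one sub-task $j\in S$, of weight $1$. If $S$ is not dense, then*
$$|N_i\setminus L_S(x)|>s-|L_S(w)|\qquad\text{for all }i\in S\setminus\{j\},\ w\in\mathcal F.$$

*Proof.* Fix a worker. Let $\ell$ be the weight of its sub-tasks in $S$, and let $q$ count the $w\in\mathcal F$ for which it lies outside $L_S(w)$. These $q$ scenarios agree on all of its sub-tasks in $S$.

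In case (a), it follows that $\ell\le m-q$, except when $q=1$ and the worker lies in $N(S)$. In that event $\ell=m-q+1$. Summing over workers gives
$$m\rho\le\sum_{w\in\mathcal F}|L_S(w)|+|N(S)|.$$
Hence $|N(S)|\ge mu\ge u|S|$.

In case (b), an excess of one can also occur for a worker whose $q=2$ scenarios are $x,x'$ and which holds all of $S\setminus\{j\}$. Such a worker lies in $N_i\setminus L_S(x)$. Therefore
$$m\rho\le(m-1)s+|L_S(w)|+|N(S)|+|N_i\setminus L_S(x)|.$$
The claim follows from $|N(S)|<mu$. ∎

Assume now that the hypotheses of Lemma 4 hold but $d(\Omega)>k^*$. Put $r=k^*-1\ge2$, so that no set of $r+2$ sub-tasks is dense. By symmetry, assume $\Delta=|G_1|-|G_2|\ge0$. Define
$$\mathcal Z_i=\{x\in\Omega:x_i=z_i\},\qquad\mathcal O=\mathcal Z_1\cap\mathcal Z_2,\qquad E=G_1\cup L_2(y_2).$$
By (3) and Lemma 1, at most $r$ computations are needed once any result $T_i\neq z_i$ is known. Consequently,
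$$d(\mathcal V)=d(\mathcal W)=r,\qquad d(\mathcal Z_1),\,d(\mathcal Z_2)\ge r+1.\tag{5}$$
Also, by (2),
$$\Gamma(\{1,2\},E)\ge\Delta-u+|L_2(y_2)\setminus P_2|\ge-u.\tag{6}$$
We determine the structure of $\mathcal V$, then of $\mathcal Z_1$, and finally of $\mathcal Z_2$.

**Step 1: The structure of $\mathcal V$.**

Let sub-task $j$ vary on $\mathcal V$. Some answer $a$ to $j$ leaves a subset of $\mathcal V$ with $d\ge r-1$. By Lemma 1,
$$\Gamma(\{1,2,j\},E\cup L_j(a))<0.$$
By (4) and (6), the set $B=E\cup(N_j\setminus L_j(a))$ therefore has more than $s-u$ members.

Every $x\in\mathcal V$ with $x_j\ne a$ has $L(x)\supseteq B$. But distinct scenarios $x,x'$ satisfy $|L(x)\cap L(x')|\le2s-\rho=s-u$, since $L(x)\cup L(x')$ contains some $N_i$. So exactly one member of $\mathcal V$ has $x_j\ne a$. We say that $j$ *isolates* it.

An adversary can thus make each computation discard at most one member of $\mathcal V$. Hence $d(\mathcal V)=|\mathcal V|-1$ and $|\mathcal V|=r+1$. At most one member is isolated by no sub-task, because a sub-task distinguishing two members isolates one of them.

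We can therefore choose a *frame*: a set $J$ of $r$ sub-tasks and a labeling
$$\mathcal V=\{v^0\}\cup\{v^i:i\in J\}$$
such that, on $J$, the scenario $v^i$ differs from $v^0$ exactly at $i$. Every sub-task that varies on $\mathcal V$ belongs to some frame.

Given a frame, the *pattern* of a scenario is its restriction to $J$. We call the $v^i$ with $i\in J$ *leaves*, and their patterns *leaf patterns*. Put $S=J\cup\{1,2\}$. This set is not dense.

**Step 2: We have $\mathcal Z_1=\mathcal V\cup\mathcal O$, and every sub-task $j\ne2$ that is constant on $\mathcal V$ is constant on $\mathcal Z_1$.**

If a scenario had $x_2\notin\{y_2,z_2\}$, at least $u$ workers would report $x_2$. Then (6) would give $\Gamma(\{1,2\},E)\ge0$, and so $d(\mathcal V)\le r-1$. This contradicts (5) and proves the first claim.

Suppose $j\neq2$ has the constant value $a$ on $\mathcal V$, but $x_j\ne a$ for some $x\in\mathcal Z_1$. Let $E'=E\cup L_j(a)$. The set $N_j\setminus L(x)$ lies in $L_j(a)\setminus G_1$. By (1), it has at least $u+|G_1\setminus N_j|$ members. Hence
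$$|E'\cap N_j|\ge|G_1|+u,\qquad|E'\cap N_2|\ge\rho-|G_2|.$$
Now (2) gives $\Gamma(\{2,j\},E')\ge0$, and again $d(\mathcal V)\le r-1$, a contradiction.

By (5), it also follows that $\mathcal O\ne\emptyset$.

**Step 3: Three restrictions on patterns.**

Fix any frame. A family containing $q\ge2$ leaves varies on at least $q$ sub-tasks of $J$. Sub-task 2 distinguishes every leaf from every member of $\mathcal Z_2$. Sub-task 1 distinguishes $\mathcal Z_1$ from its complement.

*(i) If $o\in\mathcal O$ and $w\in\mathcal Z_2\setminus\mathcal O$ have different patterns, then $o$ has a leaf pattern.*

Consider the $r$ leaves together with $o,w$, on the set $S$. Subfamilies with at least two leaves are separated by the observations above. So are $\{v^i,w\}$, $\{o,w\}$ and $\{v^i,o,w\}$, using sub-tasks 1, 2 and a sub-task of $J$ on which $o,w$ differ. Finally, $\{v^i,o\}$ is separated unless its members have the same pattern. By Lemma 5(a), this exception must occur. It occurs for exactly one $i$, so Lemma 5(b) also gives
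$$|N_i\setminus L_S(v^i)|>s-|L_S(w)|\quad\text{for the leaf }v^i\text{ with the pattern of }o.\tag{7}$$

*(ii) Two members $w,w'$ of $\mathcal W$ differ on at most one sub-task of $J$.*

Otherwise, consider the leaves together with $w,w'$, on $S$. The pair $\{w,w'\}$ varies on two sub-tasks of $J$. Any subfamily containing both a leaf and one of $w,w'$ varies on sub-tasks 1 and 2, in addition to the sub-tasks of $J$ already counted. All subfamilies are therefore separated, contrary to Lemma 5(a).

*(iii) If $o,o'\in\mathcal O$ have different leaf patterns, every $w\in\mathcal W$ has one of these two patterns.*

Otherwise, give sub-task 2 weight $2$ and consider the leaves together with $o,o',w$, on $S$. Subfamilies without $w$ are separated as in (ii), with the doubled sub-task 2 replacing sub-tasks 1 and 2. Adding $w$ to one of these makes sub-task 1 vary as well. The remaining subfamilies are pairs containing $w$, and each varies on sub-task 1 and at least one other. This again contradicts Lemma 5(a).

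**Step 4: The set $\mathcal O$ has exactly one member.**

Suppose that, in some frame, $\mathcal O$ has two different patterns. Then all members of $\mathcal W$ share one pattern. This follows from (i) if one of the two is not a leaf pattern, and from (ii) and (iii) otherwise.

Fix $w\in\mathcal W$. Choose $o\in\mathcal O$ and $j\in J$ with $o_j\ne w_j$. By (i), $o$ has the pattern of a leaf $v^i$. We will show that $\Gamma(\{1,i\},L_S(w))\ge0$.

Let $C=G_1\cap P_2$. For $t\in J$, put
$$H_t=N_t\setminus L_S(v^t),\qquad e_t=|H_t|-u-|C\setminus N_t|.$$
Since $C\subseteq L_S(v^t)$, identity (1) gives
$$e_t\ge|L_S(v^t)\setminus(C\cup N_t)|\ge0.\tag{8}$$

We have $H_t\subseteq L_t(v^0_t)$, and the latter set lies in $L_S(v^{t'})$ for every $t'\in J\setminus\{t\}$. So the $H_t$ are disjoint subsets of $L_S(v^0)\setminus E$, and $\sum_t|H_t|\le s-|E|$. Also, $G_1\cup P_2\subseteq E$ gives $|C|\ge\rho+\Delta-|E|$. Hence
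$$|N(S)|\ge|C|-\sum_{t\in J}|C\setminus N_t|\ge(r+1)u+\Delta+\sum_{t\in J}e_t.$$
As $S$ is not dense,
$$\Delta+\sum_{t\in J}e_t<u.\tag{9}$$

All members of $\mathcal W$ agree on $S$. Thus (5) and Lemma 1 give $s-|L_S(w)|\ge ru\ge2u$. By (7), $|H_i|>2u$.

Let $R=N_i\setminus L_S(o)$. The sets $C$ and $G_2$ are disjoint subsets of $L_S(o)$, so (1) gives
$$|R|\ge u+|C\setminus N_i|+|G_2\setminus N_i|=|H_i|-e_i+|G_2\setminus N_i|.$$
If $j=i$, then $R\subseteq N_j$. If $j\ne i$, then $R\subseteq L_i(v^0_i)\subseteq L_S(v^j)$ and $R\cap C=\emptyset$, so $|R\setminus N_j|\le e_j$ by (8).

The workers in $R\cap N_j$ report $o_j\ne w_j$ and therefore lie in $L_S(w)$. So do the workers in $G_2$, which is disjoint from $R$. Using (9),
$$|L_S(w)\cap N_i|\ge|G_2\cap N_i|+|R\cap N_j|\ge|G_2|+|H_i|-\sum_{t\in J}e_t>|G_1|+u.$$
Moreover, $|L_S(w)\cap N_1|\ge|P_1|=\rho-|G_1|$. By (2), $\Gamma(\{1,i\},L_S(w))\ge0$. Lemma 1 gives $d(\mathcal W)\le r-1$, contradicting (5).

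So $\mathcal O$ has a single pattern in every frame. Its members therefore agree on all sub-tasks that vary on $\mathcal V$. They agree on sub-task 2 by definition, and on the rest by Step 2. Write $\mathcal O=\{o\}$.

**Step 5: In every frame, all members of $\mathcal Z_2$ have the pattern of $v^0$.**

Suppose $o_i\ne v^0_i$ for some $i\in J$. In $\mathcal Z_1=\mathcal V\cup\{o\}$, compute sub-task $i$. The answer $v^0_i$ leaves $r$ scenarios, and any other answer leaves at most $2\le r$. This gives $d(\mathcal Z_1)\le r$, contradicting (5).

Hence $o$ has the pattern of $v^0$. By (i), so does every other member of $\mathcal Z_2$.

It follows that a sub-task varying on $\mathcal Z_2$ belongs to no frame. It is then constant on $\mathcal V$ and, by Step 2, on $\mathcal V\cup\{o\}$.

**Step 6: Binary search in $\mathcal Z_2$.**

For $w\in\mathcal Z_2$, let $D(w)=\{f:w_f\ne o_f\}$. Write $w\preceq w'$ if $w'$ agrees with $w$ on $D(w)$. This is a partial order with least element $o$.

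Let $w,w'$ be incomparable, and let $F$ be the set of sub-tasks on which they differ. Then $F$ meets both $D(w)$ and $D(w')$ and lies in their union. If $|F|\ge2$, we can choose distinct $f\in F\cap D(w)$ and $f'\in F\cap D(w')$.

Consider the leaves together with $w,w'$, on $J\cup\{f,f'\}$. By Step 5, a subfamily of size at least two varies on $i$ if it contains $v^i$, on $f$ if it contains $w$, and on $f'$ if it contains $w'$. Lemma 5(a) then gives a dense set of size $r+2$, which is impossible.

So incomparable $w,w'$ differ on exactly one sub-task, which lies in $D(w)\cap D(w')$. Both are maximal. Indeed, any $w''\succ w$ would be incomparable with $w'$ and would differ from it on at least two sub-tasks.

The non-maximal elements therefore form a chain
$$o=w^0\prec w^1\prec\dots\prec w^{m-1}$$
below every maximal element. If there are several maximal elements, they pairwise differ on one sub-task, so it is the same sub-task $g$ for every pair. Since they all agree on $D(w^{m-1})$, we have $g\notin D(w^{m-1})$.

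Fix a maximal element $w^m$. For $1\le t\le m$, choose $f_t\in D(w^t)\setminus D(w^{t-1})$, taking $f_m=g$ if there are several maximal elements. A member of $\mathcal Z_2$ agrees with $o$ at $f_t$ exactly when it is one of $w^0,\dots,w^{t-1}$.

Regard the maximal elements as one level. Binary search finds the level of the true scenario in $\lceil\log_2(m+1)\rceil$ computations. It can end at the top level only after computing $f_m$, which identifies the maximal element. So (5) forces
$$m\ge2^r\ge r+2.$$

Since $\mathcal O=\{o\}$, we have $1\in D(w^1)$ and may take $f_1=1$. Let $T=w^m$, and compute $f_1,\dots,f_m$ in this order. The first result differs from $z_1$, so the surplus is nonnegative by (3). Each later $f_t$ is open when reached, since $w^{t-1}$ and $w^m$ agree on $f_1,\dots,f_{t-1}$ but differ at $f_t$. Lemma 1 gives $m-1\le r$. This contradicts $m\ge r+2$ and proves Lemma 4. ∎

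### C. Proofs of the Corollaries

*Proof of Corollary 1.* If $t$ distinct cyclic windows of length $\rho$ have a common worker, they have at most $\rho-t+1$ common workers. To see this, cut the cycle at a common worker. The complements become $t$ distinct intervals of length $n-\rho$, whose union has at least $n-\rho+t-1$ elements.

Any $t$ windows carry at most $\lambda t+\min\{t,m\}$ sub-tasks. For $t\le\rho$, the first $t$ windows attain both bounds. Hence a dense set of size $k\ge1$ exists exactly when
$$k\le\lambda t+\min\{t,m\},\qquad t=\rho+1-uk.$$
Solving these two linear inequalities shows that $k^*$ is the minimum of the first two terms in the corollary.

Finally, $k^*\ge\lfloor(\rho+1)/(u+1)\rfloor>s/(2u)$. Theorem 2 and Proposition 1 complete the proof. ∎

*Proof of Corollary 2.* We estimate $k^*$ by the standard first-moment argument and the counting method of [7].

Choose $p/q$ independent, uniformly random ordered partitions of the workers into $q$ blocks of size $\rho$. Use each block for one sub-task. This allocation is balanced. A fixed $k\times uk$ sub-matrix consists of ones with probability at most $q^{-uk^2}$, the probability being zero if two of its rows come from one partition.

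Let $\theta=\log_q(n/u)+u^{-1}\log_qp$ and $k=\max\{3,\lceil\theta\rceil\}$. The expected number of such sub-matrices is at most
$$p^k\left(\frac{en}{uk}\right)^{uk}q^{-uk^2}=\left(\frac ek\,q^{\theta-k}\right)^{uk}<1.$$
Some choice therefore has $k^*<k$, and Theorem 1 gives $c^*(\mathbf A)\le\max\{3,\theta\}$.

For the lower bound, fix $0<\varepsilon<1$ and take $k=\lfloor(1-\varepsilon)\log_q(n/u)\rfloor$. A worker holding $\ell$ sub-tasks holds all of a uniformly random $k$-set $S$ with probability at least $(\max\{\ell-k,0\}/p)^k$. The average load is $p/q$, and $k^2/p\to0$. By convexity,
$$\mathbb E|N(S)|\ge n\left(\frac1q-\frac kp\right)^k\ge(1-o(1))\,u\,(n/u)^{\varepsilon}\ge uk$$
for large $n/u$. Thus $k^*\ge k$. Also $s/u=n/(qu)-1\ge k$ for large $n/u$, so Proposition 1 gives $c^*(\mathbf A)\ge k$. ∎
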